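\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\V}{\mathtt{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Kernel regression in high dimensions:\\ Multiple descent and a third-moment threshold}
\author{Claude}
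\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how the variance of kernel ridge regression with a radial kernel depends on the tails of high dimensional inputs. Liu, Liao and Suykens bounded the excess risk when the sample size $n$ is proportional to the dimension $d$ and the entries have more than eight moments. We require only a finite variance, and we allow every polynomial sample size $n\gtrsim d$ and every ridge in $[0,1]$. If the entries satisfy $\PP(|t|>y)=O(y^{-3})$, our upper and lower bounds on the variance match up to constants. For interpolation with $d^m\le n<d^{m+1}$, the order is $d^m/n+n/d^{m+1}$. For isotropic data whose entries have a density with monotone tails, this tail condition is also necessary. For a tail index between two and three, a third term appears and moves the valleys of the multiple descent curve. We identify it up to a logarithmic factor. We also improve the bias bound and remove its capacity condition.
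\end{abstract}

\section{Introduction}

A kernel estimator in high dimensions can fit noisy labels exactly and still predict well \cite{LR20}. The nonlinear part of the kernel acts as an implicit ridge, and the error need not be monotone in the sample size. For light-tailed data the variance of the interpolant has a peak at each integer power of the dimension, a pattern called \emph{multiple descent} \cite{LRZ20,ZLL24}.

The usual analyses of these effects need light tails. They linearize the kernel matrix \cite{EK10,LR20,LLS21}, or they use moment bounds for eigenfunctions or an explicit spectrum \cite{MMM22,MS24,ZLCL26}. With few moments, many samples have a single coordinate as large as all the others together, and the kernel matrix is no longer close to its linearization. It is then unclear whether only the proofs break down or the learning curve itself changes. We show that the curve changes, and we locate the point at which it does.

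\begin{table}[t]
\centering
\caption{Variance of kernel interpolation at $n=d^{m+s}$, for an integer $m\ge1$ and $0\le s<1$. The variance is at most $\sigma^2d^{-e(s)+o(1)}$. See Section~\ref{sec:disc}.}\label{tab}
\smallskip
\begin{tabular}{llcl}
\toprule
tail of the entries & exponent $e(s)$ & valley at $s=$ & matching lower bound\\
\midrule
$O(y^{-3})$ & $\min\{s,\,1-s\}$ & $\frac12$ & every law, up to constants\\[3pt]
$O(y^{-p})$, $2<p<3$ & $\min\{s,\,1-s,\,\frac{ps+p/2-1}{p+1}\}$ & $\frac{p+4}{4p+2}$ & Student law of index $p$\\[3pt]
finite variance & $\min\{\frac{2s}{3},\,1-s\}$ & $\frac35$ & in the limit $p\downarrow2$\\
\bottomrule
\end{tabular}
\end{table}

Given a sample $z=\{(x_i,y_i)\}_{i=1}^n$ in $\R^d\times\R$ and a reproducing kernel Hilbert space (RKHS) $\cH$, kernel ridge regression (KRR) returns
\begin{equation}\label{eq:krr}
f_{z,\lambda}=\argmin_{f\in\cH}\Big\{\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\lambda\|f\|_\cH^2\Big\}.
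\end{equation}
The case $\lambda=0$ means minimum norm interpolation. Our starting point is the main theorem of Liu, Liao and Suykens \cite[Theorem 2]{LLS21}. It assumes $n\asymp d$, more than eight moments, a source condition of order $r$, and a capacity condition of order $\eta$. For $\lambda\asymp n^{-\vartheta}$ with $0\le\vartheta\le1/(1+\eta)$, it bounds the excess risk by
\begin{equation}\label{eq:lls}
n^{-2\vartheta r}\log^4(2/\delta)+\V_1+\V_2
\end{equation}
with probability $1-2\delta-d^{-2}$. Here $\V_1$ is a spectral function of the linearized kernel matrix and $\V_2$ is a linearization error. For radial kernels, including the Gaussian, Laplace and Mat\'ern kernels, our findings are as follows.
\begin{itemize}
\item A finite variance is enough for implicit regularization and for a risk bound at all polynomial sample sizes, down to $\lambda=0$. The covariance may be anisotropic and singular.
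\item Under a weak third moment, we find the exact order of the variance. It is the same for all entry laws, covariances and kernels that we consider.
\item The exponent three cannot be lowered. Below it the variance can be larger by a power of $d$, and we determine that power (Table~\ref{tab}).
\item In the setting of \eqref{eq:lls}, the bias bound $n^{-2\vartheta r}$ improves to $n^{-2\vartheta}+n^{-2r}\log^2n$.
\end{itemize}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the results, compares them with earlier work and outlines the proofs. Section~\ref{sec:disc} describes the resulting curves, and Section~\ref{sec:conc} concludes. Full proofs are in the appendix.

\section{Problem Settings and Preliminaries}\label{sec:pre}

Fix $c_0\in(0,1]$ and $q\ge2$. Throughout, $c_0d\le n\le d^q$ and $0\le\lambda\le1$. The constants $c,C>0$, those hidden in $\lesssim$ and $\asymp$, and the meaning of ``$d$ large'' depend only on $c_0$, $q$, the kernel, and the tail parameters introduced below. They do not depend on $d,n,\lambda,\delta,\sigma$ or the target. A scalar added to an operator stands for a multiple of the identity.

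\subsection{Kernel Ridge Regression Estimator}

The pairs $(x_i,y_i)$ are i.i.d.\ with law $\rho$, and the target is $f_\rho(x)=\E[y\mid x]$. The kernel is $k(x,x')=h(\|x-x'\|^2/d)$, where $h$ is fixed, continuous and non-constant, $h(0)=1$, and $k$ is positive definite in every dimension. By Schoenberg's theorem \cite{Sch38}, this means that
\begin{equation}\label{eq:mix}
k=\int_{[0,\infty)}k_w\,\nu(\mathrm dw),\qquad k_w(x,x')=\exp\Big(-\frac{w\|x-x'\|^2}{2d}\Big),
\end{equation}
for a probability measure $\nu$ that is not concentrated at $0$. We do not assume that $h$ is differentiable at $0$.

Let $X=(x_1,\dots,x_n)$ and $K=(k(x_i,x_{i'}))_{i,i'}$. The solution of \eqref{eq:krr} is $f_{z,\lambda}(x)=k(x,X)^\top(K+n\lambda)^{-1}y$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. Given $X$, the expected excess risk splits into bias and variance:
\[
\E_{y|X}\|f_{z,\lambda}-f_\rho\|_\rho^2=\B+\V,\qquad
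\B=\|\E_{y|X}f_{z,\lambda}-f_\rho\|_\rho^2,\quad
\V=\E_{y|X}\|f_{z,\lambda}-\E_{y|X}f_{z,\lambda}\|_\rho^2 .
\]

\subsection{Background on RKHS}

The integral operator $L_Kf=\int k(\cdot,x)f(x)\,\mathrm d\rho_X(x)$ has eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$ with sum $1$. We define the effective sample size $N$, its level $m$, and a count of degrees of freedom:
\begin{equation}\label{eq:N}
N=\frac{n}{1+n\lambda},\qquad m=\big\lfloor\log_d\max\{N,1\}\big\rfloor,\qquad \cM(N)=\sum_j\min\{1,N^2\mu_j^2\}.
\end{equation}
Thus $d^m/2\le N<d^{m+1}$ and $m\le q$. Up to a factor $4$, $\cM(N)$ is the familiar quantity $\tr[L_K^2(L_K+1/N)^{-2}]$.

\section{Main Results}\label{sec:main}

\subsection{Basic results}

\begin{assumption}[Realizable target]\label{a:H}
$f_\rho\in\cH$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
$\Var(y\mid x)\le\sigma^2$ almost surely. For lower bounds on $\V$, and only for these, we also assume $\Var(y\mid x)\ge c_0\sigma^2$.
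\end{assumption}

\begin{assumption}[Finite variance]\label{a:data}
$x=\Sigma^{1/2}t$, where $\|\Sigma\|\le1/c_0$ and $\tau:=\tr(\Sigma)/d\ge c_0$. The entries $t_1,\dots,t_d$ are independent, with mean $0$ and variance $1$. They satisfy $\E[t_j^2\one\{|t_j|>y\}]\le\omega(y)$ for a fixed function $\omega$ that tends to $0$ at infinity.
\end{assumption}

The last condition is automatic for i.i.d.\ entries from a fixed law. The bound $\tau\ge c_0$ says that the bandwidth is on the scale of the data. It is also what keeps the implicit ridge of \cite{LLS21} of constant order. We measure the tails by the condition
\begin{equation}\tag{$T_p$}
\PP(|t_j|>y)\le My^{-p}\quad\text{for all $j$ and all $y>0$},
\end{equation}
and by the Lindeberg-type quantity
\[
\ell_d=\max_j\E\big[t_j^2\min\{1,t_j^2/d\}\big].
\]
Assumption~\ref{a:data} implies $(T_2)$ and $1/d\lesssim\ell_d=o(1)$. Integrating the tail gives $\ell_d\lesssim d^{1-p/2}$ under $(T_p)$ for $2<p<4$. Bounded fourth moments give $\ell_d\lesssim1/d$. The reference rate for the variance is
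\begin{equation}\label{eq:Vstar}
\V_*=\frac{\sigma^2}{n}\Big(d^m+\frac{N^2}{d^{m+1}}\Big).
\end{equation}

\begin{theorem}[Basic result]\label{t:basic}
Suppose that Assumptions~\ref{a:H}--\ref{a:data} and $(T_3)$ hold. Let $d$ be large and $\exp(-d^{1/25})\le\delta\le1/2$. With probability at least $1-\delta$ over $X$, we have $\V\asymp\V_*$ and
\[
\E_{y|X}\|f_{z,\lambda}-f_\rho\|_\rho^2\lesssim\|f_\rho\|_\cH^2\Big(\lambda^2+\min\{\lambda,\ell_d\}+\frac{\log(n/\delta)}n\Big)+\V_* .
\]
\end{theorem}

\noindent{\bf Remark:} The variance estimate is two-sided, with no logarithmic factor and no residual term. It holds at the peaks $N\asymp d^m$ as well as between them. The number of moments does not grow with $q$.

\subsection{Refined result}

We now allow a general source condition and heavier tails.

\begin{assumption}[Source condition]\label{a:source}
$f_\rho=L_K^rg_\rho$ with $0<r\le1$ and $\|g_\rho\|_\rho\le R$.
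\end{assumption}

The term caused by heavy tails is
\begin{equation}\label{eq:Vp}
\V_p=\frac{\sigma^2d^m}{n}\,D_p,\qquad
D_p=\begin{cases}\max\big\{1,\ (N/d^{\,m-1+p/2})^{1/(p+1)}\big\},&m\ge1,\\ 1,&m=0.\end{cases}
\end{equation}

\begin{theorem}[Refined result]\label{t:main}
Suppose that Assumptions~\ref{a:noise}--\ref{a:source} hold, together with $(T_p)$ for some $p\in[2,3]$. Let $d$ be large and $\exp(-d^{1/25})\le\delta\le1/2$. With probability at least $1-\delta$ over $X$,
\begin{gather}
\B\lesssim R^2\Big[\lambda^2+\Big(\min\{\lambda,\ell_d\}+\frac{\log(n/\delta)}n\Big)^{2r}+\one\{r<\tfrac12\}\,\frac{\log^2(n/\delta)}{\delta^{1-2r}\,n^{2r}}\Big],\label{eq:bias}\\
\V_*\lesssim\V\lesssim\V_*+\min\Big\{\frac{\sigma^2\ell_d}{1+n\lambda},\ \V_p\log^Cd\Big\}.\label{eq:var}
\end{gather}
\end{theorem}

\noindent{\bf Remark:} Consider the setting of \eqref{eq:lls}, with $\delta$ fixed and $\vartheta<1$. Then $\ell_d\lesssim1/d$, and Theorem~\ref{t:main} bounds the risk by
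\[
R^2\big(n^{-2\vartheta}+n^{-2r}\log^2n\big)+\sigma^2\big(n^{-1}+(n\lambda)^{-2}\big).
\]
The last term is the true order of the variance. The bias improves on \eqref{eq:lls} by a power of $n$ whenever $r<1$ and $\vartheta>0$. For $r=\vartheta=1/2$, Theorem~\ref{t:basic} gives $n^{-1}\log n$ in place of $n^{-1/2}$. Moreover, Proposition~\ref{p:spec}(a) below implies $\tr[L_K(L_K+1/d)^{-1}]\gtrsim d$. Hence the capacity condition behind \eqref{eq:lls} holds with a dimension-free constant only for $\eta=1$, which confines that bound to $\vartheta\le1/2$.

\medskip
The next theorem shows that neither $(T_3)$ nor $\V_p$ is an artifact of the proof.

\begin{theorem}[Sharpness]\label{t:sharp}
Let $\Sigma$ be the identity and let Assumption~\ref{a:noise} hold. Let the entries be i.i.d.\ with a fixed density $\pi$ of mean $0$ and variance $1$. For every kernel \eqref{eq:mix}, the following hold.
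\begin{enumerate}
\item[(a)] Suppose that $\pi(y)\ge c\,y^{-p-1}$ for all large $y$, where $2<p<3$. Then, for $d$ large, $\V\gtrsim\V_*+\V_p$ with probability at least $1-1/d$.
\item[(b)] Suppose that $\pi(y)$ and $\pi(-y)$ are non-increasing for large $y$, and that $(T_3)$ fails for every $M$. Take $\lambda=0$ and $n=\lceil d^{3/2}\rceil$. Then $\V/\V_*\to\infty$ in probability along a sequence of dimensions.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} For densities with monotone tails, the law $\V\asymp\V_*$ therefore holds throughout our range \emph{if and only if} $\PP(|t_1|>y)=O(y^{-3})$. For standardized Student entries with $p\in(2,3)$ degrees of freedom, $\V$ equals $\V_*+\V_p$ up to a logarithmic factor.

\subsection{Related work}

{\bf Proportional regime:} The bounds of \cite{LR20,LLS21} rest on El Karoui's linearization \cite{EK10}. Exact limits for inner-product kernels and sub-Gaussian entries are given in \cite{BMR21}.

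{\bf Polynomial regime:} The expression $d^m/n+n/d^{m+1}$ is due to Liang, Rakhlin and Zhai \cite{LRZ20}. They obtain it as an upper bound for inner-product kernels and i.i.d.\ sub-Gaussian coordinates. Upper bounds for polynomial kernels with sub-Gaussian design appear in \cite{GLS24}. Sharp results are known on the sphere \cite{GMMM21,ZLL24} and under concentration hypotheses on the eigenfunctions \cite{MMM22,MS24}. Anisotropic data that are Gaussian, or that match Gaussian moments, are studied in \cite{PWZ24,KRM25,RWL26}.

The closest two-sided result is that of Zhou, Li, Cheng and Lin \cite{ZLCL26}. They obtain the order $\V_*$, under conditions that include $n\lambda\to\infty$, for product kernels on product measures whose one-dimensional spectra decay geometrically with ratio of order $1/d$. This covers the Gaussian kernel on Gaussian data. Our kernels need not be products, our ridge may vanish, and the spectral estimates are proved rather than assumed.

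Some of these works give leading constants, which we do not. To our knowledge, none of them gives the order of the variance under a fixed small number of moments, and the threshold three and the term $\V_p$ are new.

\subsection{Proof framework}

Theorem~\ref{t:basic} is the case $r=1/2$, $p=3$ of Theorem~\ref{t:main}. Indeed, $(T_3)$ gives $\ell_d\lesssim d^{-1/2}$, and
\begin{equation}\label{eq:amgm}
d^m+N^2d^{-m-1}\ge2Nd^{-1/2}.
\end{equation}
Theorem~\ref{t:main} has two main ingredients. The first is an implicit ridge that is obtained without linearization.

\begin{lemma}\label{l:ridge}
Under Assumption~\ref{a:data}, there is a constant $\gamma>0$ such that, for $d$ large and with probability at least $1-e^{-c\sqrt d}$, we have $K\succeq\gamma$ and $\min_{i\ne i'}\|x_i-x_{i'}\|^2\ge\tau d/8$.
\end{lemma}

For the proof we condition on the large entries. Each sample then becomes an arbitrary point plus bounded independent noise, from which we build an almost biorthogonal system in the RKHS. The second ingredient is the core of the paper.

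\begin{proposition}\label{p:spec}
Under Assumption~\ref{a:data}, the following hold for $d$ large.
\begin{enumerate}
\item[(a)] $\mu_{\lceil cd^l\rceil}\ge cd^{-l}$ for all integers $0\le l\le q+1$, and $\mu_2\lesssim\ell_d$.
\item[(b)] $\cM(N)\lesssim d^m+N^2d^{-m-1}+N\ell_d$.
\item[(c)] Under $(T_p)$ with $p\in[2,3]$, $\cM(N)\lesssim d^mD_p\log^Cd+N^2d^{-m-1}$.
\end{enumerate}
\end{proposition}

We write the kernel as an average of plane waves with Gaussian frequencies. We then expand each wave in a Hoeffding decomposition in which the constant function of each coordinate is replaced by the \emph{average wave}. With this choice the higher levels are controlled by concentration of the frequency, so that no concentration of the data is needed.

Several devices are borrowed. The comparison of a plane wave with $\prod_j(1+\ii\theta_jt_j)$ is familiar from McLeish's central limit theorem \cite{McL74}. Bounds on elementary symmetric polynomials through two power sums appear in \cite{GY20}. Diagonal dominance of a high power of the inner product is used in \cite{LRZ20}. The passage from the spectrum to the risk follows standard lines: integral operator estimates \cite{SZ07}, a split into large and small eigenvalues \cite{BLLT20}, and a bound on the expected resolvent in the spirit of \cite{MR22}.

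\section{Discussion on Error Bounds}\label{sec:disc}

\subsection{Variance trend under a weak third moment}

We can write $\V_*=\frac{\sigma^2}{1+n\lambda}\big(\frac{d^m}N+\frac N{d^{m+1}}\big)$. For interpolation, the variance has peaks of order $\sigma^2$ at $n\asymp d^m$ and valleys of order $\sigma^2d^{-1/2}$ at $n\asymp d^{m+1/2}$. Now let $\lambda=n^{-\vartheta}$. For $\vartheta\le1/2$, the variance is non-increasing in $n$ up to constants. For $1/2<\vartheta\le1$, it has a peak at each $n\asymp d^{m/\vartheta}$, $m\ge1$. Since our bounds are two-sided, these statements concern the variance itself.

\subsection{Variance trend for heavier tails}

For $\lambda=0$ and $n=d^{m+s}$, the term $\V_p$ dominates when $p/2-1<s<(p+4)/(4p+2)$. This interval is non-empty exactly when $p<3$, which gives Table~\ref{tab}. The peaks keep their order, while each valley becomes shallower and moves to the right. A finite variance alone still gives $\V/\sigma^2\to0$ at a polynomial rate for every $0<s<1$.

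Here is an informal explanation for $m=1$. A sample with an entry of size $D\sqrt d$ lies far from the bulk. It interacts mainly with samples that have a similar value in the same coordinate. There are about $dD$ such cells, each of probability $d^{-p/2}D^{-p-1}$, and every occupied cell adds a degree of freedom. Setting this probability equal to $1/n$ gives $D=D_p$. The cells have total mass $d^{1-p/2}$, which exceeds the valley depth $d^{-1/2}$ exactly when $p<3$.

\subsection{Inner-product kernels}

For an unbounded inner-product kernel, heavy tails can make the risk infinite. The bound \eqref{eq:lls} also covers inner-product kernels, under the standing hypothesis of \cite{LLS21} that $k(x,x)$ is bounded. In that setting, neither independence nor a further moment condition is needed.

\begin{proposition}\label{p:inner}
Let $k(x,x')=h(\langle x,x'\rangle/d)$, where $h$ is a power series with non-negative coefficients. Suppose that $\|x\|^2\le\bar sd$ almost surely for a constant $\bar s>0$ with $h(\bar s)\le1$, and that $\|\E xx^\top\|\le1/c_0$. Let Assumptions~\ref{a:noise} and~\ref{a:source} hold, let $n\asymp d$ and $\lambda\ge c_0/n$, and take $d,\delta$ as in Theorem~\ref{t:main}. With probability at least $1-\delta$, we have $\V\lesssim\V_*$, and \eqref{eq:bias} holds with $1/d$ in place of $\ell_d$.
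\end{proposition}

\section{Conclusion}\label{sec:conc}

For radial kernels, implicit regularization needs only a finite variance, whereas the usual multiple descent rates need a weak third moment. Between these two conditions the rates depend on the tail index in the way shown in Table~\ref{tab}. We have not determined the leading constants or the logarithmic factor for $p<3$, and our bias estimate is an upper bound only.

\appendix
\bigskip
\noindent The appendix is arranged as follows.
\begin{itemize}
\item Appendix~\ref{s:tools} lists conventions and standard inequalities.
\item Appendices~\ref{s:ridge} and~\ref{s:spec} prove Lemma~\ref{l:ridge} and Proposition~\ref{p:spec}.
\item Appendices~\ref{s:bias} and~\ref{s:var} prove the bias and variance parts of Theorem~\ref{t:main}.
\item Appendices~\ref{s:sharp} and~\ref{s:inner} prove Theorem~\ref{t:sharp} and Proposition~\ref{p:inner}.
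\end{itemize}

\section{Conventions and standard inequalities}\label{s:tools}

After rescaling $\Sigma$ and $w$ by constants, we assume that $\|\Sigma\|\le1$, so $c\le\tau\le1$. We fix $0<w_1<w_2$ with $\nu([w_1,w_2])>0$. The operator $f\mapsto\langle f,\xi\rangle\xi$ is written $\xi\otimes\xi$. Besides Hoeffding's inequality, we use the following facts. The first three are in \cite{BLM13}.
\begin{itemize}
\item \emph{Bernstein.} If $Y_i\in[0,U]$ are independent, then $\sum Y_i\le2\sum\E Y_i+2U\Lambda$ with probability at least $1-e^{-\Lambda}$.
\item \emph{McDiarmid.} A function of $n$ independent variables with differences bounded by $U$ deviates from its mean by $U\sqrt{n\Lambda}$, in a given direction, with probability at most $e^{-2\Lambda}$.
\item \emph{Gaussian concentration.} If $\theta$ is Gaussian and $Y$ is Lipschitz, then $\|Y(\theta)-\E Y(\theta)\|_{L^s}\le C_s\operatorname{Lip}(Y)\|\operatorname{Cov}\theta\|^{1/2}$.
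\item \emph{Hanson--Wright} \cite{RV13}. If $u\in\R^d$ has independent centered entries of bounded sub-Gaussian norm and $\epsilon>0$ is fixed, then $\PP(|u^\top\Sigma u-\E u^\top\Sigma u|>\epsilon d)\le2e^{-cd}$.
\item \emph{Matrix Bernstein} \cite[Theorem 7.7.1]{Tro15}. Let $Y_i$ be independent centered Hermitian matrices with $\|Y_i\|\le U$ and $\sum\E Y_i^2\preceq A$. For $s\ge\|A\|^{1/2}+U/3$,
\[
\PP\Big(\lambda_{\max}\big(\textstyle\sum_i Y_i\big)\ge s\Big)\le\frac{4\tr A}{\|A\|}\exp\Big(-\frac{s^2/2}{\|A\|+Us/3}\Big).
\]
\end{itemize}

\section{Proof of Lemma~\ref{l:ridge}}\label{s:ridge}

Let $t_{ij}$ be the $j$th entry of the $i$th sample. For a constant $M_0$, put
\[
s_{ij}=\one\{|t_{ij}|\le M_0\}\big(t_{ij}-\E[t_j\mid|t_j|\le M_0]\big),\qquad
z_i=\frac{\Sigma^{1/2}s_i}{\sqrt d},\qquad a_i=\frac{x_i}{\sqrt d}-z_i .
\]
The $s_{ij}$ are independent, centered and bounded by $2M_0$. By the condition on $\omega$, we can choose $M_0$ so that their variances are at least $1/2$. Hanson--Wright then gives, with probability at least $1-2ne^{-cd}$,
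\begin{equation}\label{eq:znorm}
\tau/4\le\|z_i\|^2\le4M_0^2\quad\text{for all }i.
\end{equation}
Condition on the positions and values of all entries with $|t_{ij}|>M_0$. Then the $a_i$ are fixed, and the $s_{ij}$ are still independent and centered. Fix an integer $P>4q$. For $i\ne i'$ and $0\le l\le P$, the vector $u=a_{i'}+lz_{i'}-a_i$ is independent of $z_i$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-c\sqrt d}$ all these vectors satisfy
\begin{equation}\label{eq:orth}
|\langle z_i,u\rangle|\le d^{-1/4}\|u\| .
\end{equation}
Assume \eqref{eq:znorm} and \eqref{eq:orth}. Taking $l=1$ gives $\|x_i-x_{i'}\|^2/d=\|z_i-u\|^2\ge\|z_i\|^2-d^{-1/2}\ge\tau/8$.

Now let $w\in[w_1,w_2]$, and let $\phi$ be the canonical feature map of the kernel $e^{-w\|v-v'\|^2/2}$. In its RKHS define
\[
\xi_i=\sum_{l=0}^P(-1)^{P-l}\binom Pl e^{wl^2\|z_i\|^2/2}\phi(a_i+lz_i),
\quad\text{so that}\quad
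\xi_i(v)=e^{-w\|v-a_i\|^2/2}\big(e^{w\langle z_i,v-a_i\rangle}-1\big)^P .
\]
By \eqref{eq:znorm}, the coefficients are bounded, so $\|\xi_i\|\le C$. Also $\xi_i(a_i+z_i)\ge c$. For $i'\ne i$, \eqref{eq:orth} gives
\[
|\xi_i(a_{i'}+lz_{i'})|\le\sup_{y\ge0}e^{-wy^2/2}\big(wyd^{-1/4}e^{wy}\big)^P\lesssim d^{-P/4}=o(1/n).
\]
It follows that $|\langle\xi_i,\xi_{i'}\rangle|=o(1/n)$ as well. Hence, for every $\alpha\in\R^n$,
\[
\Big\langle\sum_i\alpha_i\xi_i,\ \sum_i\alpha_i\phi(a_i+z_i)\Big\rangle\gtrsim\|\alpha\|^2,\qquad
\Big\|\sum_i\alpha_i\xi_i\Big\|\lesssim\|\alpha\| .
\]
By Cauchy--Schwarz, $\sum_{i,i'}\alpha_i\alpha_{i'}k_w(x_i,x_{i'})\gtrsim\|\alpha\|^2$. The event does not depend on $w$, so we may integrate over $[w_1,w_2]$. The rest of the mixture \eqref{eq:mix} is positive semidefinite.\qed

\section{Eigenvalue decay of the integral operator}\label{s:spec}

We work in the complex $L^2$ space of the law of $t$, which is the tensor product of the spaces $L^2(t_j)$. Let $L_w$ be the operator with kernel $k_w(\Sigma^{1/2}t,\Sigma^{1/2}t')$. The non-zero eigenvalues of $L=\int L_w\,\nu(\mathrm dw)$ are those of $L_K$. With $e_\theta(t)=e^{\ii\langle\theta,t\rangle}$, we have
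\[
L_w=\E_\theta[e_\theta\otimes e_\theta],\qquad\theta\sim\mathcal N(0,w\Sigma/d).
\]
Since $\|L_w\|_\HS^2=\E k_w(x_1,x_2)^2$, the distance bound in Lemma~\ref{l:ridge} gives
\begin{equation}\label{eq:largew}
\|L_w\|_\HS\le e^{-c\log^2d}\qquad\text{for }w>\log^2d .
\end{equation}

\subsection{A tilted Hoeffding decomposition}

Fix $0\le w\le\log^2d$. All estimates below are uniform in $w$. By the Gaussian tail bound and Hanson--Wright, the set
\[
\Theta=\Big\{\theta:\ \max_j|\theta_j|\le\sqrt{w/d}\,\log d,\quad \tau w/2\le\|\theta\|^2\le2w\Big\}
\]
satisfies $\PP(\Theta^c)\le e^{-c\log^2d}$. Put
\[
\zeta_j=|\theta_j|+\sqrt{w/d},\qquad \epsilon_j^2=\E_t\min\{\zeta_j^2t_j^2,\ \zeta_j^4t_j^4\}.
\]
On $\Theta$ we have $\sum_j\zeta_j^2\le6w$ and $\max_j\zeta_j=o(1)$. For every $y>0$ we have $\epsilon_j^2\le\zeta_j^2(\zeta_j^2y^2+\omega(y))$, so $\epsilon_j=o(\zeta_j)$ uniformly on $\Theta$. Also $\epsilon_j^2\le(1+d^2\zeta_j^4)\ell_d/d$, and therefore
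\begin{equation}\label{eq:eps}
\E_\theta\sum_j\epsilon_j^2\lesssim(1+w)^2\ell_d .
\end{equation}

Let $v_j\in L^2(t_j)$ be the average wave $\E_\theta e^{\ii\theta_jt_j}=\exp(-w\Sigma_{jj}t_j^2/(2d))$, divided by its norm. Decompose
\[
e^{\ii\theta_jt_j}=\alpha_jv_j+\psi_j,\qquad\psi_j\perp v_j,\qquad|\alpha_j|^2+\|\psi_j\|^2=1 .
\]
The map $\theta_j\mapsto\psi_j$ is $1$-Lipschitz because $\E t_j^2=1$. The choice of $v_j$ gives $\E_\theta\psi_j=0$. We claim that
\begin{equation}\label{eq:local}
\|v_j-1\|+|\alpha_j-1|+\|\psi_j-\ii\theta_jt_j\|\lesssim\epsilon_j\le\zeta_j .
\end{equation}
Both $|e^{-y^2/2}-1|$ and $|e^{\ii y}-1-\ii y|$ are at most $2\min\{|y|,y^2\}$. Normalizing a vector at most doubles its distance to $1$, which bounds $\|v_j-1\|$. With $r_j=e^{\ii\theta_jt_j}-1-\ii\theta_jt_j$, the other two bounds follow from
\[
\alpha_j-1=\E_tr_j+\langle e^{\ii\theta_jt_j},v_j-1\rangle,\qquad\psi_j-\ii\theta_jt_j=r_j-(\alpha_jv_j-1).
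\]
In particular $\|\psi_j\|\lesssim\zeta_j$. On $\Theta$ we also get $\|\psi_j\|^2\ge\theta_j^2-o(\zeta_j^2)$, so
\begin{equation}\label{eq:damp}
\sum_j\|\psi_j\|^2\ge\tau w/3,\qquad\prod_j|\alpha_j|\le e^{-\tau w/6}.
\end{equation}
Let $\beta_j=\alpha_j\E_tv_j$, so that $|\beta_j|\le|\alpha_j|$. Define functions $F_l$ and $\widetilde F_l$ of $t$, which depend on $\theta$, by
\[
\prod_j(\alpha_jv_j+z\psi_j)=\sum_lz^lF_l,\qquad\prod_j\beta_j(1+\ii z\theta_jt_j)=\sum_lz^l\widetilde F_l\qquad(z\in\mathbb C).
\]
Then $e_\theta=\sum_lF_l$, and the $F_l$ lie in mutually orthogonal subspaces that do not depend on $\theta$. Each $\widetilde F_l$ is a homogeneous multilinear polynomial of degree $l$. We write $F_{\le m}$, $F_{>m}$ and $\widetilde F_{\le m}$ for the partial sums.

\begin{lemma}\label{l:levels}
For every integer $0\le m\le q$,
\[
\text{\rm(i)}\quad\big\|\E_\theta[\one_\Theta F_{>m}\otimes F_{>m}]\big\|_\HS^2\lesssim d^{-m-1},\qquad\qquad
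\text{\rm(ii)}\quad\E_\theta\big[\one_\Theta\|F_{\le m}-\widetilde F_{\le m}\|^2\big]\lesssim\ell_d .
\]
\end{lemma}

\begin{proof}
(i) Let $\theta'$ be an independent copy of $\theta$, and mark the quantities attached to it with a prime. All expectations over $(\theta,\theta')$ below are restricted to $\Theta\times\Theta$. The left side of (i) equals $\E|\langle F_{>m},F'_{>m}\rangle|^2$. With $c_j=\langle\psi_j,\psi_j'\rangle/(\alpha_j\overline{\alpha_j'})$,
\[
\sum_lz^l\langle F_l,F_l'\rangle=\prod_j\alpha_j\overline{\alpha_j'}\ \prod_j(1+zc_j).
\]
Set $U=|\sum_jc_j|+(\sum_j|c_j|^2)^{1/2}$. Since $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ for complex $y$, the last product has modulus at most $e^{3/2}$ when $|z|U\le1$. Cauchy's estimate and \eqref{eq:damp} give $|\langle F_l,F_l'\rangle|\le e^{3/2}e^{-\tau w/3}U^l$. If $U\le1/2$, we sum this over $l>m$. Otherwise we use $|\langle F_{>m},F_{>m}'\rangle|\le1$. In both cases
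\begin{equation}\label{eq:U}
|\langle F_{>m},F'_{>m}\rangle|^2\lesssim e^{-cw}U^{2m+2}+U^{2m+4}.
\end{equation}
By \eqref{eq:local},
\[
U\lesssim\Big|\sum_j\langle\psi_j,\psi_j'\rangle\Big|+\sum_j(\zeta_j+\zeta_j')^3+\Big(\sum_j\zeta_j^2\zeta_j'^2\Big)^{1/2}.
\]
Fix $s\ge2$. For a given $\theta'\in\Theta$, the first sum is a centered function of $\theta\in\R^d$, with Lipschitz constant at most $(\sum_j\|\psi_j'\|^2)^{1/2}\lesssim\sqrt w$. By Gaussian concentration its $L^s$ norm is $O(w/\sqrt d)$. By Minkowski's inequality, the other two terms have $L^s$ norms $O(w^{3/2}/\sqrt d)$ and $O(w/\sqrt d)$. The expectation of \eqref{eq:U} is therefore at most a constant times
\[
e^{-cw}(1+w)^{3m+3}d^{-m-1}+(1+w)^{3m+6}d^{-m-2}\lesssim d^{-m-1}.
\]

(ii) Fix $\theta\in\Theta$ and $|z|=1/2$. Let $f_j=\alpha_jv_j+z\psi_j$ and $g_j=\beta_j(1+\ii z\theta_jt_j)$. Put $\Delta_j=f_j-g_j$ and $u_j=g_j+s\Delta_j$ for $0\le s\le1$. By \eqref{eq:local},
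\[
\|\Delta_j\|\lesssim\epsilon_j,\qquad\|u_j-1\|\lesssim\zeta_j,\qquad|\E_t\Delta_j|=|z\langle\psi_j,1-v_j\rangle|\lesssim\zeta_j\epsilon_j .
\]
Hence $|\langle\Delta_j,u_j\rangle|\lesssim\zeta_j\epsilon_j$. Differentiating $\|u_j\|^2$ in $s$, we obtain
\[
\|u_j\|^2\le\|f_j\|^2+C\zeta_j\epsilon_j=1-\tfrac34\|\psi_j\|^2+o(\zeta_j^2).
\]
Thus $\prod_j\|u_j\|^2\le e^{-cw}$ by \eqref{eq:damp}. Expanding the square and using independence,
\[
\Big\|\frac{\mathrm d}{\mathrm ds}\prod_ju_j\Big\|^2
\le\prod_j\|u_j\|^2\bigg[\sum_j\frac{\|\Delta_j\|^2}{\|u_j\|^2}+\Big(\sum_j\frac{|\langle\Delta_j,u_j\rangle|}{\|u_j\|^2}\Big)^2\bigg]
\lesssim e^{-cw}(1+w)\sum_j\epsilon_j^2 .
\]
Integrating in $s$ gives the same bound for $\|\sum_lz^l(F_l-\widetilde F_l)\|^2$ on the circle $|z|=1/2$. By Cauchy's formula it holds for $\|F_l-\widetilde F_l\|^2$ with an extra factor $4^l$. Now apply \eqref{eq:eps}.
\end{proof}

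\subsection{Proof of Proposition~\ref{p:spec}(a) and (b)}

Suppose that $L\preceq3(A_1+A_2+A_3)$ with $A_i\succeq0$. Weyl's inequality gives $\mu_{3j-2}(L)\le3\sum_i\mu_j(A_i)$. Since $\min\{1,y^2\}\le\min\{\one\{y>0\},y,y^2\}$ for $y\ge0$, it follows that
\begin{equation}\label{eq:weyl}
\cM(N)\lesssim\rank A_1+N\tr A_2+N^2\|A_3\|_\HS^2 .
\end{equation}
Write $e_\theta=\xi_1+\xi_2+\xi_3$, where
\[
(\xi_1,\xi_2,\xi_3)=\begin{cases}(\widetilde F_{\le m},\ F_{\le m}-\widetilde F_{\le m},\ F_{>m}),&w\le\log^2d\text{ and }\theta\in\Theta,\\(0,0,e_\theta),&\text{otherwise.}\end{cases}
\]
Let $A_i=\int\E_\theta[\xi_i\otimes\xi_i]\,\nu(\mathrm dw)$. Then $L\preceq3(A_1+A_2+A_3)$. The range of $A_1$ consists of multilinear polynomials of degree at most $m$. Lemma~\ref{l:levels}, \eqref{eq:largew} and the bound on $\PP(\Theta^c)$ give
\begin{equation}\label{eq:A}
\rank A_1\lesssim d^m,\qquad\tr A_2\lesssim\ell_d,\qquad\|A_3\|_\HS^2\lesssim d^{-m-1}.
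\end{equation}
This proves (b). The construction and \eqref{eq:A} are valid for every integer $0\le m\le q$.

Take $m=1$. Then $\xi_1=(\prod_j\beta_j)(1+\ii\langle\theta,t\rangle)$ or $\xi_1=0$. The $t_j$ are orthonormal, so \eqref{eq:damp} gives $A_1\preceq2(1\otimes1)+2\sup_w(e^{-\tau w/3}w/d)$. Hence $\mu_2\lesssim1/d+\ell_d\lesssim\ell_d$.

For the lower bound in (a), let $\Pi$ be the projection onto the span of the orthonormal functions $\prod_{j\in I}t_j$, $|I|=l$. Let $w\in[w_1,w_2]$ and $\theta\in\Theta$. Then $|\E_te^{\ii\theta_jt_j}|\ge1-\theta_j^2/2$, and $|\E_t[t_je^{\ii\theta_jt_j}]-\ii\theta_j|\le\|r_j\|=o(|\theta_j|)$. Therefore
\[
\|\Pi e_\theta\|^2\gtrsim\sum_{|I|=l}\prod_{j\in I}\theta_j^2\ge\frac1{l!}\Big(\|\theta\|^2-l\max_j\theta_j^2\Big)^l\gtrsim1 .
\]
So $A=\Pi L\Pi$ has rank at most $d^l$ and trace at least a constant $c_1>0$. This settles $l=0$.

For $l\ge1$, use the decomposition with $m=l-1$. Since $\Pi\xi_1=0$, we have $A\preceq2\Pi(A_2+A_3)\Pi$. By \eqref{eq:A}, the $J$ largest eigenvalues of $A$ sum to at most $C\ell_d+C(J/d^l)^{1/2}$. For $J=\lfloor cd^l\rfloor$ with $c$ small, this is at most $c_1/2$. The remaining eigenvalues sum to at least $c_1/2$, and at most $d^l$ of them are non-zero. Thus $\mu_{J+1}(L)\ge\mu_{J+1}(A)\ge c_1/(2d^l)$.\qed

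\subsection{Proof of Proposition~\ref{p:spec}(c)}

{\bf Step 1: finitely many bandwidths.} We construct a measure $\nu'$ of mass at most $1$, supported on $O(\log^2d)$ points of $[0,\log^2d]$, such that $L'=\int L_w\,\nu'(\mathrm dw)$ satisfies $\|L-L'\|_\HS^2\lesssim d^{-m-1}$.

By \eqref{eq:largew}, we may discard $w>\log^2d$. Going down from $\log^2d$, take $O(\log d)$ adjacent intervals $(u,2u]$ until $u\le d^{-m-1}$. Move the mass below the last interval to $w=0$. This is allowed because $\|L_w-L_0\|_\HS^2\le\E[1-k_w(x_1,x_2)]\le w$.

On each interval, Carath\'eodory's theorem gives a positive measure with at most $P+1$ atoms in $[u,2u]$ that has the same moments of orders $0,\dots,P$ as the restriction of $\nu$. For $y\ge0$ and $w\in[u,2u]$, the Taylor polynomial of degree $P$ of $w\mapsto e^{-wy}$ at $2u$ has error at most
\[
e^{-2uy}\sum_{a>P}\frac{(uy)^a}{a!}\le2^{-P}.
\]
These replacements therefore change the kernel by at most $2^{1-P}$ uniformly. We take $P=\lceil(m+1)\log_2d\rceil$.

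\medskip
{\bf Step 2: one coordinate.} Fix an atom $w$. For an integer $a\ge0$, let $W_{j,a}$ be the projection onto $v_j^\perp$ of
\[
\operatorname{span}\big\{t_j^s\,\one\{|t_j|\le2^{a'}\sqrt d\}:\ 0\le a'\le a,\ \ 0\le s\le2^{a'+3}\log^2d\big\}.
\]
These spaces increase with $a$, and $\dim W_{j,a}\lesssim2^a\log^2d$. If $\theta\in\Theta$ and $|t_j|\le2^a\sqrt d$, then $|\theta_jt_j|\le Y:=2^a\log^2d$. In this range, the Taylor polynomial of $e^{\ii\theta_jt_j}$ of degree $\lfloor8Y\rfloor$ has error at most $(e/8)^{8Y}\le e^{-8Y}$. Hence, by $(T_p)$,
\[
\dist^2(\psi_j,W_{j,a})\le\PP(|t_j|>2^a\sqrt d)+e^{-16Y}\lesssim d^{-p/2}2^{-ap}.
\]
Put $W_{j,-1}=\{0\}$, and let $\psi_{j,a}$ be the component of $\psi_j$ in $W_{j,a}\ominus W_{j,a-1}$. Then $\psi_j=\sum_{a\ge0}\psi_{j,a}$ is an orthogonal sum, and
\begin{equation}\label{eq:incr}
\|\psi_{j,0}\|^2\lesssim d^{-1}\log^4d,\qquad\|\psi_{j,a}\|^2\lesssim d^{-p/2}2^{-ap}\quad(a\ge1).
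\end{equation}

{\bf Step 3: products.} Let $D=D_p$, so that $1\le D\le d$. For a set $I$ of coordinates with $|I|\le m$, define the hyperbolic cross space
\[
E_I=\Big(\bigotimes_{j\notin I}v_j\Big)\otimes\bigoplus_{\sum_{j\in I}a_j\le\log_2D}\ \bigotimes_{j\in I}\big(W_{j,a_j}\ominus W_{j,a_j-1}\big).
\]
Its dimension is at most $D\log^Cd$. The function $F_{\le m}$ is the orthogonal sum over $I$ of the terms $\prod_{j\notin I}\alpha_jv_j\prod_{j\in I}\psi_j$. The term with $I=\emptyset$ lies in $E_\emptyset$. For $I\neq\emptyset$, every omitted multi-index has some $a_j\ge1$. By \eqref{eq:incr} and $p\ge2$, the squared distance from the $I$th term to $E_I$ is at most
\[
d^{-(|I|-1)-p/2}\log^Cd\sum_{\sum a_j>\log_2D}2^{-p\sum a_j}\le d^{-|I|+1-p/2}D^{-p}\log^{C'}d .
\]
There are at most $d^l$ sets of size $l$. So $E=\bigoplus_IE_I$ has dimension at most $d^mD\log^Cd$, and for $\theta\in\Theta$,
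\[
\dist^2(F_{\le m},E)\le\one\{m\ge1\}\,d^{1-p/2}D^{-p}\log^Cd .
\]
Repeat the construction of $A_1,A_2,A_3$ with $\nu'$ in place of $\nu$, and with the projection of $F_{\le m}$ onto $E$ in place of $\widetilde F_{\le m}$. The space $E$ depends on $w$, but $\nu'$ has only $O(\log^2d)$ atoms. Add $|L-L'|$ to $A_3$. Then \eqref{eq:weyl} and Lemma~\ref{l:levels}(i) give
\[
\cM(N)\lesssim\big(d^mD+\one\{m\ge1\}Nd^{1-p/2}D^{-p}\big)\log^Cd+N^2d^{-m-1}.
\]
By the definition of $D_p$, the second term in the parentheses is at most the first.\qed

\section{Proof for the bias}\label{s:bias}

\subsection{Notation and a good event}

Let $k_i=k(\cdot,x_i)$, so that $\|k_i\|_\cH\le1$, and let $\Phi:\cH\to\R^n$ be evaluation at the sample. Put
\[
S=\Phi^*\Phi=\sum_ik_i\otimes k_i,\quad T=\E S=n\Gamma,\quad b=1+n\lambda,\quad Q=(S+b)^{-1},\quad\Lambda=10\log\frac{100n}\delta .
\]
The non-zero eigenvalues of $\Gamma$ are those of $L_K$, and $\|f\|_\rho=\|\Gamma^{1/2}f\|_\cH$ for $f\in\cH$. We have $N=n/b$ and, for $d$ large, $\Lambda\le d^{1/20}$. With probability at least $1-\delta/10$,
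\begin{equation}\label{eq:iso}
T\preceq2S+\Lambda .
\end{equation}
To see this, let $Y_i=(T+\Lambda)^{-1/2}(\Gamma-k_i\otimes k_i)(T+\Lambda)^{-1/2}$. Then $\|Y_i\|\le1/\Lambda$ and $\sum\E Y_i^2\preceq\Lambda^{-1}T(T+\Lambda)^{-1}$. Raising the top eigenvalue of the last operator to $1/\Lambda$ gives an operator $A$ with $\tr A/\|A\|\le2n$. Apply matrix Bernstein with $s=1/2$ on the span of the first $J$ eigenvectors of $\Gamma$, and let $J\to\infty$. The failure probability is at most $8ne^{-\Lambda/10}\le\delta/10$.

Let $H=\Gamma^{1/2}\Phi^*(K+n\lambda)^{-1}$. On the event of Lemma~\ref{l:ridge}, we have $K+n\lambda\preceq K+b\preceq C(K+n\lambda)$. These matrices commute, so
\begin{equation}\label{eq:H}
\Gamma^{1/2}SQ^2\Gamma^{1/2}\preceq HH^*\preceq C\,\Gamma^{1/2}SQ^2\Gamma^{1/2}.
\end{equation}
Since $SQ^2\preceq Q$, \eqref{eq:iso} and \eqref{eq:H} give $n\|H\|^2\lesssim1+\Lambda/b$.

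Besides these two events, the proof of Theorem~\ref{t:main} uses Markov's inequality once, at level $\delta/2$, and fewer than ten events that fail with probability at most $e^{-\Lambda}$ each. The total failure probability is below $\delta$.

\subsection{Proof of the bias bound}

Let $\cB f=f-\Phi^*(K+n\lambda)^{-1}f(X)$, so that $\B=\|\cB f_\rho\|_\rho^2$. For every $f$,
\begin{equation}\label{eq:B1}
\|\cB f\|_\rho^2\lesssim\|f\|_\rho^2+(1+\Lambda/b)\,\|f(X)\|^2/n .
\end{equation}
Let $\bar\lambda=\lambda+\Lambda/n$ and $\bar\mu=\min\{\lambda,\ell_d\}+\Lambda/n$. As an operator on $\cH$, $\cB$ satisfies $0\preceq\cB^2\preceq\cB\preceq n\bar\lambda(S+n\bar\lambda)^{-1}$. Hence \eqref{eq:iso} gives
\begin{equation}\label{eq:B2}
\|\Gamma^{1/2}\cB\Gamma^{1/2}\|\le2\bar\lambda,\qquad\|\cB f\|_\rho^2\le2\bar\lambda\|f\|_\cH^2\quad(f\in\cH).
\end{equation}
Put $g=\bar\lambda(L_K+\bar\lambda)^{-1}f_\rho$, so that $f_\rho=g+L_Kg/\bar\lambda$. We can write $L_Kg=\Gamma^{1/2}u$ with $\|u\|_\cH\le\|g\|_\rho$. By \eqref{eq:B2},
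\[
\B\lesssim\|g\|_\rho^2+\|\cB g\|_\rho^2 .
\]
Proposition~\ref{p:spec}(a) gives $\mu_1\gtrsim1$ and $\mu_2\lesssim\ell_d$. For $0\le a\le1$, the quantity $\bar\lambda\mu_j^a/(\mu_j+\bar\lambda)$ is therefore $O(\bar\lambda)$ when $j=1$, and at most $\min\{\bar\lambda,\mu_j\}^a\lesssim\bar\mu^a$ when $j\ge2$. Taking $a=r$ and $a=r-1/2$, we get
\begin{equation}\label{eq:g}
\|g\|_\rho^2\lesssim R^2(\lambda^2+\bar\mu^{2r}),\qquad\frac\Lambda n\|g\|_\cH^2\lesssim R^2(\lambda^2+\bar\mu^{2r})\quad\text{if }r\ge\tfrac12 .
\end{equation}

\emph{Case $r\ge1/2$.} By \eqref{eq:g}, it suffices to show that $\|\cB g\|_\rho^2\lesssim\|g\|_\rho^2+(\Lambda/n)\|g\|_\cH^2$. If $b<\Lambda$, then $\bar\lambda\le2\Lambda/n$ and we use \eqref{eq:B2}. If $b\ge\Lambda$, we use \eqref{eq:B1} and Bernstein's inequality, with $g(x_i)^2\le\|g\|_\cH^2$.

\emph{Case $r<1/2$.} Split $g=g'+g''$, where $g'$ is the part on the eigenvalues $\mu_j\ge\delta/n$. Then $\|g'\|_\cH^2\le R^2(\delta/n)^{2r-1}$ and $\|g''\|_\rho^2\le R^2(\delta/n)^{2r}$. Bernstein's inequality for $g'$ and Markov's inequality for $g''$ give
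\[
\|g(X)\|^2/n\lesssim\|g\|_\rho^2+R^2\Lambda\,\delta^{2r-1}n^{-2r}.
\]
Insert this in \eqref{eq:B1}. If $b\ge\Lambda$, then \eqref{eq:bias} follows from \eqref{eq:g}. If $b<\Lambda$, then $\|g\|_\rho^2\le R^2\bar\lambda^{2r}\lesssim R^2\Lambda n^{-2r}$, and so $\B\lesssim R^2\Lambda^2\delta^{2r-1}n^{-2r}$.\qed

\section{Proof for the variance}\label{s:var}

Let $W=\tr(TSQ^2)$. The variance is the sum over $i$ of $\Var(y_i\mid x_i)$ times the squared norm of the $i$th column of $H$. By \eqref{eq:H} and Assumption~\ref{a:noise},
\begin{equation}\label{eq:VW}
\V\asymp\sigma^2W/n .
\end{equation}

\begin{lemma}\label{l:W}
Let $k$ be any kernel with $k(x,x)\le1$, and let the input law be arbitrary. Each of the following holds on the event \eqref{eq:iso}, outside a set of probability at most $2e^{-\Lambda}$.
\begin{enumerate}
\item[(a)] $W\lesssim\cM(N)+1+\one\{b<\Lambda\}\Lambda^{3/2}\sqrt n$.
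\item[(b)] For a given $J$ with $J\mu_J\ge8\Lambda^{3/2}/\sqrt n$, we have $W\gtrsim J\min\{1,N\mu_J\}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:EQ}
\E Q\preceq(T/2+b)^{-1}.
\end{equation}
For $v\in\cH$, we have $\langle v,Qv\rangle=\min_{a\in\R^n}\{\|a\|^2+b^{-1}\|v-\Phi^*a\|^2\}$. Take $u=(T/2+b)^{-1}v$ and $a_i=u(x_i)/2$. Then $\E\|a\|^2=\frac14\langle u,Tu\rangle$ and $\E\Phi^*a=v-bu$. By independence, $\E\|v-\Phi^*a\|^2\le b^2\|u\|^2+\frac14\langle u,Tu\rangle$. Since $b\ge1$, we obtain $\E\langle v,Qv\rangle\le\langle u,(T/2+b)u\rangle=\langle u,v\rangle$, which is \eqref{eq:EQ}.

(a) Let $\Pi$ project onto the eigenvectors of $\Gamma$ with $\mu_j\ge1/N$. Its rank $J$ is at most $\cM(N)$. We have
\[
W\le\tr(\Pi TQ)+b^{-2}\sum_i\langle k_i,(1-\Pi)Tk_i\rangle .
\]
The second term is a sum of independent variables in $[0,1/b]$, with mean $N^2\sum_{\mu_j<1/N}\mu_j^2\le\cM(N)$. By Bernstein's inequality, it is at most $2\cM(N)+2\Lambda/b$.

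If $b\ge\Lambda$, then \eqref{eq:iso} gives $\tr(\Pi TQ)\le2J$. Otherwise let $\widetilde Q=(S+b+T/\Lambda)^{-1}\preceq Q$. By \eqref{eq:iso}, $T\preceq\Lambda(S+b)$, so $Q\preceq2\widetilde Q$. By \eqref{eq:EQ}, $\E\tr(\Pi T\widetilde Q)\le2J$. Let $\widetilde Q_i$ be $\widetilde Q$ with the $i$th point removed. By the Sherman--Morrison formula,
\[
0\le\tr\big(\Pi T(\widetilde Q_i-\widetilde Q)\big)\le\langle k_i,\widetilde Q_iT\widetilde Q_ik_i\rangle\le\Lambda\langle k_i,\widetilde Q_ik_i\rangle\le\Lambda .
\]
McDiarmid's inequality gives $\tr(\Pi T\widetilde Q)\le2J+\Lambda^{3/2}\sqrt n$.

(b) Now let $\Pi$ project onto the first $J$ eigenvectors, and let $Z=\tr(\Pi SQ)=J-b\tr(\Pi Q)$. Cauchy--Schwarz for the operators $\Phi QT^{1/2}\Pi$ and $\Phi T^{-1/2}\Pi$ gives
\[
Z^2\le W\sum_i\langle k_i,\Pi T^{-1}\Pi k_i\rangle .
\]
The sum has mean $J$, and its terms are at most $1/(n\mu_J)\le J/\Lambda$. By Bernstein's inequality it is at most $4J$. It remains to show that $Z\gtrsim J\min\{1,N\mu_J\}$.

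If $N\mu_J\ge2\Lambda$, then $T\preceq\Lambda(S+b)$ gives $b\tr(\Pi Q)\le J\Lambda/(N\mu_J)\le J/2$. Otherwise \eqref{eq:EQ} gives
\[
\E Z\ge\frac{JN\mu_J}{N\mu_J+2}\ge\frac{JN\mu_J}{4\Lambda}\ge\frac{2\sqrt{n\Lambda}}b .
\]
By Sherman--Morrison, adding one point increases $Z$ by an amount in $[0,1/b]$. McDiarmid's inequality gives $Z\ge\E Z/2\ge\frac J6\min\{1,N\mu_J\}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:var}]
For the lower bound, apply Lemma~\ref{l:W}(b) with $J=\lceil cd^l\rceil$ for $l=m$ and $l=m+1$. By Proposition~\ref{p:spec}(a), $J\mu_J\gtrsim1$, so the hypothesis holds. We obtain $W\gtrsim d^m$ and $W\gtrsim N^2d^{-m-1}$.

For the upper bound, we check that the last term in Lemma~\ref{l:W}(a) is harmless. If $b<\Lambda$, then $N\gtrsim n^{19/20}$, and
\[
d^m+N^2d^{-m-1}\ge N^{2/3}\gtrsim n^{19/30}\gtrsim\Lambda^{3/2}\sqrt n .
\]
For $m\ge1$, the first inequality holds because the left side is at least $(d^m)^{2/3}(N^2d^{-m-1})^{1/3}$. For $m=0$, it holds because $N\ge d^{3/4}$. Hence $W\lesssim\cM(N)+d^m+N^2d^{-m-1}$. Now \eqref{eq:VW} and Proposition~\ref{p:spec}(b),(c) give the claim. This completes the proof of Theorem~\ref{t:main}.
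\end{proof}

\section{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

\begin{lemma}\label{l:cells}
In the setting of Theorem~\ref{t:sharp}, there is a constant $\kappa\ge2$ with the following property. For an integer $D\ge1$, put
\[
\mathcal I_a=[a\kappa\sqrt d,\ (a\kappa+1)\sqrt d],\qquad p_a=\PP(t_1\in\mathcal I_a),\qquad p_{\min}=\min_{1\le a\le D}p_a .
\]
For $1\le m\le q$ and $d$ large, there is $J\gtrsim Dd^m$ with $\mu_J\gtrsim p_{\min}d^{1-m}$. The constants do not depend on $D$.
\end{lemma}

\begin{proof}
We may assume that $p_{\min}>0$. Split the coordinates into the first $d'=\lfloor d/2\rfloor$ and the rest. Since $\Sigma$ is the identity, $L_w$ is the tensor product of the corresponding operators $L_w^{(1)}$ and $L_w^{(2)}$. Let $E$ be the space of functions
\[
f=\sum_{j\le d'}\sum_{a\le D}\alpha_{ja}\,p_a^{-1/2}\one\{t_j\in\mathcal I_a\}.
\]
By independence, $\Var f\le\|\alpha\|^2$. By Cauchy--Schwarz and Chebyshev, $|\E f|^2\le\|\alpha\|^2d\,\PP(t_1\ge\sqrt d)\le\|\alpha\|^2$. So $\|f\|^2\le2\|\alpha\|^2$.

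Fix $w\in[w_1,w_2]$, and let $\chi$ be the feature map of the kernel $e^{-w(y-y')^2/(2d)}$ on $\R$. Put $\chi_0=\E\chi(t_1)$ and $\chi_a=\E[\chi(t_1)\mid t_1\in\mathcal I_a]$. Index the Gram matrix of $\chi(0),\chi_1,\dots,\chi_D$ by $0,\dots,D$. Its diagonal entries are at least $e^{-w/2}$. For $a\ne a'$, its $(a,a')$ entry is non-negative and at most $e^{-w(\kappa|a-a'|-1)^2/2}$. For $\kappa$ large, diagonal dominance bounds its least eigenvalue below by a constant. Since $\|\chi_0-\chi(0)\|\le\sqrt{w/d}$, the same is true for $\chi_0,\chi_1,\dots,\chi_D$.

Let $u_j=\sum_a\alpha_{ja}\sqrt{p_a}\,\chi_a$. Splitting each $u_j$ along $\chi_0$ and its orthogonal complement gives
\[
\langle f,L_w^{(1)}f\rangle=\Big\|\sum_{j\le d'}\chi_0^{\otimes(j-1)}\otimes u_j\otimes\chi_0^{\otimes(d'-j)}\Big\|^2
\ge\|\chi_0\|^{2(d'-1)}\sum_j\dist^2(u_j,\mathbb C\chi_0)\gtrsim p_{\min}\|\alpha\|^2 .
\]
Here $\otimes$ is the tensor product, and we used $\|\chi_0\|^2\ge e^{-w/d}$, which follows from Jensen's inequality. Thus $\dim E=d'D$, and the compression of $L_w^{(1)}$ to $E$ is at least $c\,p_{\min}$.

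The space $E$ does not depend on $w$. So the compression of $L$ to $E\otimes L^2(t_{d'+1},\dots,t_d)$ is at least
\[
c\,p_{\min}\ \mathrm{Id}_E\otimes\int_{[w_1,w_2]}L_w^{(2)}\,\nu(\mathrm dw).
\]
Apply Proposition~\ref{p:spec}(a) to the normalized restriction of $\nu$, with $\Sigma$ the projection onto the last $d-d'$ coordinates. It shows that the integral has at least $cd^{m-1}$ eigenvalues that are at least $cd^{1-m}$. The lemma follows.
\end{proof}

In both parts of the theorem we take $\delta=1/d$, so that $\Lambda\asymp\log d$.

\medskip
(a) The lower bound in \eqref{eq:var} does not use Assumption~\ref{a:source}, so we may assume that $\V_p>\V_*$. Then $D_p>1$, $m\ge1$ and $n\ge N>d^{p/2}$. Take $D=\lfloor D_p\rfloor$. The bound on the density gives $p_{\min}\gtrsim d^{-p/2}D^{-p-1}$. Lemma~\ref{l:cells} then gives $J\gtrsim d^mD_p$ with $\mu_J\gtrsim1/N$. By $\V_p>\V_*$ and \eqref{eq:amgm}, we have $J\mu_J\gtrsim d^{-1/2}$. This exceeds $8\Lambda^{3/2}/\sqrt n$ for $d$ large, because $p>2$. Lemma~\ref{l:W}(b) and \eqref{eq:VW} yield $\V\gtrsim\sigma^2J/n\gtrsim\V_p$.

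\medskip
(b) Since $(T_3)$ fails, $y^4\pi(y)$ is unbounded as $|y|\to\infty$. After replacing $t$ by $-t$ if necessary, this happens as $y\to+\infty$. Given $D$, choose an arbitrarily large $y$ with $y^4\pi(y)\ge4(D\kappa+1)^4$, and let $d=\lfloor y^2/(D\kappa+1)^2\rfloor$. All the cells $\mathcal I_1,\dots,\mathcal I_D$ lie below $y$, so monotonicity gives
\[
p_{\min}\ge\sqrt d\,\pi(y)\ge\frac{4\sqrt d}{(d+1)^2}\ge d^{-3/2}.
\]
For $\lambda=0$ and $n=\lceil d^{3/2}\rceil$, we have $N=n$, $m=1$ and $\V_*\asymp\sigma^2d/n$. Lemma~\ref{l:cells} gives $J\gtrsim Dd$ with $\mu_J\gtrsim1/n$. Again $J\mu_J\gtrsim d^{-1/2}$, so Lemma~\ref{l:W}(b) applies. It gives $\V\ge cD\,\V_*$ with probability at least $1-1/d$, where $c$ does not depend on $D$. Now let $D\to\infty$.\qed

\section{Proof of Proposition~\ref{p:inner}}\label{s:inner}

Write $h(u)=h(0)+u\widetilde h(u)$. The kernel $\widetilde h(\langle x,x'\rangle/d)$ is positive definite, so it has a feature map $\widetilde\phi$, and $\|\widetilde\phi(x)\|^2\le1/\bar s$. Let $\widetilde L$ be the integral operator of $k-h(0)$. For scalar functions $g$ we have $\|\E[g(x)x]\|^2\le\|\E xx^\top\|\,\|g\|_\rho^2$. Applying this to each coordinate of $f\widetilde\phi$ gives
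\[
\langle f,\widetilde Lf\rangle=\frac1d\big\|\E[f(x)\,x\otimes\widetilde\phi(x)]\big\|^2\le\frac{\|f\|_\rho^2}{c_0\bar sd}.
\]
Hence $\mu_2\lesssim1/d$. Since $\sum_j\mu_j\le1$, we get $\cM(N)\lesssim1+N^2/d$, which is of order $n\V_*/\sigma^2$ when $n\asymp d$. If $h(0)>0$, then $\mu_1\ge h(0)$. If $h(0)=0$, then $\mu_1\lesssim1/d$. In both cases \eqref{eq:g} holds with $1/d$ in place of $\ell_d$. Finally, \eqref{eq:H} holds because $n\lambda\ge c_0$. The upper bounds in Appendices~\ref{s:bias} and~\ref{s:var} use nothing else about the kernel or the data.\qed

\end{document}
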